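# A Cube Inequality and a Short Proof of Sample Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Livni and Simon proved that a concept class of finite VC-dimension has a bounded compression scheme, provided that an associated alternating class also has finite VC-dimension. Moran and Yehudayoff removed the proviso. We give a shorter proof, also without the proviso, whose only prerequisites are Sauer's lemma and the minimax theorem. It consists of one counting inequality, concerning $n$ points and $2^n$ concepts, which is applied twice. First the points are random and the concepts are chosen to fit them. Then the concepts are random and the points are chosen to defeat them. No sampling theorem, concentration bound or dual VC-dimension is needed.

**Keywords:** Sample Compression, VC-Dimension, Majority Vote.

## 1. Introduction

Let $\mathcal C$ be a family of subsets of a domain $X$, and suppose that finitely many points have been labeled by a member of $\mathcal C$. A compression scheme keeps a bounded number of these points, together with a bounded amount of additional information, in such a way that all the labels can be recovered. Littlestone and Warmuth (1986) defined such schemes and asked whether finite VC-dimension guarantees one. The answer is now known to be positive. This paper is about how little is needed to prove it.

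### 1.1. From Model Theory to Majority Votes

Building on model-theoretic work of Chernikov and Simon (2012), Livni and Simon (2013, Theorem 21) answered the question for classes whose *alternating concept class* has finite VC-dimension. Their proof combines Ramsey's theorem for hypergraphs with an extension of the $(p,k)$-theorem of Matoušek (2004). Moran and Yehudayoff (2016) then treated all classes of finite VC-dimension, reconstructing the labels by a majority vote. Theirs is the simplest earlier proof known to us, and it is our point of comparison.

### 1.2. Our Main Result

We prove that every class of VC-dimension $d$ has a compression scheme of size $2^{O(d)}$. This contains the theorem of Livni and Simon. The statement, the majority-vote scheme and the use of minimax are due to Moran and Yehudayoff. Our contribution is the analysis: besides minimax, their proof invokes three theorems, and we replace all three by one inequality with a one-paragraph proof.

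### 1.3. Related Work

Compression by majority vote goes back to boosting (Freund, 1995). Eshel and Kaplan (2021) made the reconstruction first-order definable, and Bays, Kaplan and Simon (2021) obtained another proof of this from the $(p,k)$-theorem.

Recent work reaches stronger conclusions. Cai et al. (2026) obtain size $O(d^2\log^2 d)$. They too avoid the dual VC-dimension, by combining an entropy increment with maximal lotteries, linear programming duality, $\varepsilon$-nets and multiplicative weights. Hanneke and Shaeiri (2026) report improvements to $O(d^2)$ by Y. Huang, by W. Huang and Lu, and by Li, which we know only through that account. Chernikov (2026) constructs proper schemes, with the Moran–Yehudayoff argument as one ingredient.

Our inequality is a finite-class bound for offset Rademacher averages, of the kind found in Massart (2000) and in Liang, Rakhlin and Sridharan (2015). Its first application is a form of the symmetrization of Vapnik and Chervonenkis (1971). Indexing concepts by the vertices of a cube is familiar from Assouad (1983), and a similar device shows that B-convexity of normed spaces is self-dual (Giesy, 1966). The step that we have not seen elsewhere is the second application, in which each point is chosen as a counterexample to half of a cube of independent concepts.

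### 1.4. Structure of the Paper

Section 2 compares our argument with that of Moran and Yehudayoff, and nothing later depends on it. Section 3 contains the definitions and the two classical facts that we use, both of which are proved in Appendix A. Section 4 proves the main result. Section 5 gives applications and a limitation, and Section 6 concludes.

## 2. Majority Votes and the Dual Class

Call a concept a *voter* if it is the output of a fixed consistent learning rule on a small part of the sample. Moran and Yehudayoff find a short list of voters with a correct majority in four steps.

1. By the PAC learning theorem, for each distribution on the sample some voter has small error.
2. By minimax, some distribution on voters has small error at every sample point.
3. By Assouad's theorem, the dual class, in which points and concepts exchange roles, has finite VC-dimension.
4. By the $\varepsilon$-approximation theorem for the dual class, a short list of voters imitates the distribution at all sample points simultaneously.

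Steps 1 and 4 draw on the sampling theory of Vapnik and Chervonenkis, whose usual proof requires Sauer's lemma, a ghost sample and a tail estimate.

We keep step 2, but never prove that a random list approximates anything uniformly. Instead we consider $n$ overlapping random lists. If each of them fails somewhere, then their $n$ points of failure carry more patterns of the *original* class than Sauer's lemma permits. This removes steps 3 and 4, and the same count also supplies step 1.

## 3. Preliminaries and Notations

### 3.1. VC-Dimension and Compression Schemes

We identify a concept $C\in\mathcal C$ with its indicator function and write $[n]=\{1,\dots,n\}$. For $\boldsymbol x\in X^m$, the sample $S_C(\boldsymbol x)$ is the sequence of labeled points $(x_i,C(x_i))$.

**Definition 1 (VC-dimension)** *A finite set $B\subseteq X$ is shattered by $\mathcal C$ if each of its subsets has the form $B\cap C$ with $C\in\mathcal C$. The VC-dimension of $\mathcal C$ is the supremum of the sizes of the shattered sets.*

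**Definition 2 (Compression scheme with additional information)** *Let $Q$ be a finite set. A $k$-compression scheme with additional information $Q$ is a pair of maps $\kappa,\rho$. The map $\kappa$ sends each sample $S_C(\boldsymbol x)$ of length at least $k$, with $C\in\mathcal C$, to an element of $Q$ together with a subsequence of length $k$. The map $\rho$ takes such a pair and a point of $X$, and returns a label. For every point $x_i$ of the sample we require*
$$\rho\big(\kappa(S_C(\boldsymbol x)),x_i\big)=C(x_i).$$

### 3.2. Sauer's Lemma and the Minimax Theorem

**Theorem 3 (Sauer, 1972; Shelah, 1972)** *Suppose that $\mathcal C$ has VC-dimension at most $d$, and let $n\ge d\ge1$. For any $x_1,\dots,x_n\in X$, not necessarily distinct, there are at most $(en/d)^d$ vectors $(H(x_1),\dots,H(x_n))$ with $H\in\mathcal C$.*

**Theorem 4 (von Neumann, 1928)** *Let $\mathcal H$ and $A$ be finite nonempty sets, let $R:\mathcal H\times A\to\{0,1\}$, and let $\theta\in\mathbb R$. At least one of the following holds.*

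- *Some distribution $q$ on $A$ satisfies $\mathbb E_{x\sim q}R(H,x)\ge\theta$ for all $H\in\mathcal H$.*
- *Some distribution $p$ on $\mathcal H$ satisfies $\mathbb E_{H\sim p}R(H,x)\le\theta$ for all $x\in A$.*

## 4. Main Result

**Theorem 5** *Let $(X,\mathcal C)$ have VC-dimension at most $d$, where $d\geq1$. Then it has a $k$-compression scheme with additional information $Q$, where $k$ and $Q$ depend only on $d$ and $k+\log_2|Q|=2^{O(d)}$.*

**Idea of proof** Take a point $x_i$ for each $i\in[n]$ and a concept $H_I$ for each $I\subseteq[n]$. If $H_I$ were right at $x_i$ exactly when $i\in I$, the points would be shattered. Lemma 7 shows that this cannot happen even approximately. Lemma 8 shows that, if no short majority vote is correct, then either alternative of Theorem 4 makes it happen approximately.

Throughout, put
$$n=240d,\qquad M=2^{n-1}.$$
The value of $n$ is chosen so that $(en/d)^d<2^{10d}=2^{n/24}$. Given a target concept $C\in\mathcal C$, we say that $H$ *errs* at $x$ if $H(x)\ne C(x)$.

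**Definition 6 (Cube)** *A cube consists of points $x_i\in X$ for $i\in[n]$ and concepts $H_I\in\mathcal C$ for $I\subseteq[n]$, with repetitions allowed. Among the pairs $(I,i)$ with $i\notin I$, let $\alpha$ be the fraction for which $H_I$ errs at $x_i$. Let $\beta$ be the corresponding fraction among the pairs with $i\in I$.*

**Lemma 7 (Cube inequality)** *Every cube satisfies $\alpha<2\beta+\frac16$.*

**Proof** The error set of a concept $H$ is $\{i: H\text{ errs at }x_i\}$. Let $\mathcal E$ be the family of error sets of members of $\mathcal C$, and let $E_I$ be the error set of $H_I$. Theorem 3 gives $|\mathcal E|<2^{n/24}$. Choose $I\subseteq[n]$ uniformly at random, so that $\mathbb E|E_I\setminus I|=\alpha n/2$ and $\mathbb E|E_I\cap I|=\beta n/2$. Put
$$w(E,I)=(3/2)^{|E\setminus I|}\,(1/2)^{|E\cap I|}.$$
For fixed $E$ this is a product of independent factors of mean $1$, so it has mean $1$. By convexity of $t\mapsto 2^t$, and since $\sqrt2<3/2$,
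$$2^{n(\alpha-2\beta)/4}\le \mathbb E\,2^{|E_I\setminus I|/2-|E_I\cap I|}\le\mathbb E\,w(E_I,I)\le\sum_{E\in\mathcal E}\mathbb E\,w(E,I)=|\mathcal E|<2^{n/24}.$$
Comparing exponents proves the lemma. ■

**Lemma 8** *Let $A\subseteq X$ and $\mathcal H\subseteq\mathcal C$ be finite and nonempty. Suppose that for each $Z\subseteq A$ with $|Z|\le n$ there is a concept $G_Z\in\mathcal H$ that errs nowhere on $Z$. Then there is a list of $M$ members of $\mathcal H$, with repetitions allowed, such that at each point of $A$ fewer than half of the entries err.*

**Proof** Suppose not. For each list in $\mathcal H^M$, fix a point of $A$ at which at least half of its entries err, and call it the *counterexample* to that list. Apply Theorem 4 with $\theta=1/6$, where $R(H,x)=1$ if and only if $H$ errs at $x$.

*Case 1: every $H\in\mathcal H$ errs at $x\sim q$ with probability at least $1/6$.* Draw the points $x_1,\dots,x_n$ independently from $q$, and set
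$$H_I=G_{\{x_i\,:\,i\in I\}}.$$
Then $\beta=0$, so Lemma 7 gives $\alpha<1/6$ in every outcome. But $x_i$ is independent of $H_I$ whenever $i\notin I$. Hence $\mathbb E\alpha\ge1/6$, a contradiction.

*Case 2: at every $x\in A$, a concept $H\sim p$ errs with probability at most $1/6$.* Draw the $2^n$ concepts $H_I$ independently from $p$. For each $i$, exactly $M$ sets $I$ omit $i$. List them in a fixed order, and set
$$x_i=\text{the counterexample to }(H_I: i\notin I).$$
Then $\alpha\ge1/2$, so Lemma 7 gives $\beta>1/6$ in every outcome. But $H_I$ is independent of $x_i$ whenever $i\in I$, because it is not among the draws that determine $x_i$. Hence $\mathbb E\beta\le1/6$, a contradiction. ■

**Proof of Theorem 5** We may assume that $\mathcal C$ is nonempty. For every finite set $T$ of labeled points, fix in advance a concept $L(T)\in\mathcal C$, chosen to be consistent with $T$ whenever this is possible. Put $k=nM$. Let $Q$ be the set of $M$-tuples of subsets of $[k]$, each of size at most $n$. Then $|Q|\le(k+1)^k$, which gives the stated size.

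Consider a sample of length at least $k$, labeled by $C$, and let $A$ be its set of points. For $Z\subseteq A$ with $|Z|\le n$, put
$$G_Z=L\big(\{(z,C(z)):z\in Z\}\big).$$
Apply Lemma 8 to the family of all these concepts. It gives sets $Z_1,\dots,Z_M$ such that, at every point of $A$, a strict majority of $G_{Z_1},\dots,G_{Z_M}$ agrees with $C$.

The compression function keeps one labeled occurrence of each point of $Z_1\cup\dots\cup Z_M$, and adds further entries of the sample until the subsequence has length $k$. Its additional information lists the positions of each $Z_j$ in this subsequence.

The reconstruction function applies $L$ to each of the $M$ indicated labeled sets and returns the majority label at the given point, with ties resolved as $0$. It therefore agrees with $C$ on $A$. ■

**Corollary 9 (Livni and Simon, 2013, Theorem 21)** *If $(X,\mathcal C)$ has VC-dimension $d<\infty$ and its alternating class $\mathcal{ALT}_{2d+1}(X;\mathcal C)$ has finite VC-dimension, then $(X,\mathcal C)$ admits a bounded compression scheme with additional information.*

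This is Theorem 5 applied with $\max(d,1)$. The second hypothesis is not used.

## 5. Applications and Examples

**Example 1 (Definable classes)** A class definable in an NIP structure has finite VC-dimension by definition. Theorem 5 therefore covers the applications given by Livni and Simon, including sigmoidal neural networks. It also covers their Example 2, in which every concept has three elements but the alternating hypothesis fails.

**Example 2 (Reconstruction from traces)** The scheme of Livni and Simon has a feature beyond the statement of their theorem. Given the compressed message, the label at $x$ depends only on the trace of $\mathcal C$ on $x$ and the retained points. Lemma 8 yields this too, if the concepts $G_Z$ are chosen as in Eshel and Kaplan (2021).

For this example only, we use a theorem of Chen, Cheng and Tang (2016). For each $d$ there is a $t$ such that every nonempty class of VC-dimension at most $d$ on a finite domain has a member that is determined, within the class, by its values on at most $t$ points.

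Apply this to the traces on $A$ that agree with $C$ on $Z$. We obtain a concept $G_Z$, correct on $Z$, whose trace on $A$ is determined among all traces of $\mathcal C$ by its values on $Z$ and on at most $t$ further points of $A$. For each of the $M$ voters given by Lemma 8, retain these points, and include their positions and the voter's values on them in the additional information. The corresponding vote at $x$ is $1$ exactly when some concept with those values contains $x$. For $x\in A$, this vote equals $G_Z(x)$.

**Example 3 (Lemma 8 needs exponentially many voters)** Put $r=2^d-1$ and $N=nr+1$. Let $X=A$ consist of the $r$-element subsets of $[N]$, and let $\mathcal H$ consist of the concepts $\{x:j\in x\}$ for $j\in[N]$. Take $C=\emptyset$ and $\mathcal C=\mathcal H\cup\{C\}$.

Each point lies in fewer than $2^d$ concepts, so no $d+1$ points are shattered. Any $n$ points omit some index $j$, so the hypothesis of Lemma 8 holds. However, any $r$ members of $\mathcal H$ all err at a point containing their indices. A correct majority from $\mathcal H$ thus needs at least $2^d$ entries.

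## 6. Discussion

The VC-dimension enters the proof of Theorem 5 only once, to bound the number of patterns on $n$ points. Finding a good distribution on voters and replacing it by a short list both follow from that bound. The two tasks differ only in which side of the cube is drawn first.

We have aimed at simplicity rather than size. The constant $240$ is not optimized, and we do not recover the sharper bound of Moran and Yehudayoff for classes of small dual VC-dimension. By Example 3, the polynomial bounds of Section 1.3 cannot be reached just by reducing $M$ in Lemma 8. It would be interesting to know whether the $2^n$ independent voters of Case 2 can be replaced by voters that share most of their description.

## Appendix A.

Both arguments below are standard. With them, the proof of Theorem 5 relies on no cited result.

### A.1. A proof of Theorem 3

Following Pajor (1985), we show by induction that a nonempty family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets. A family with one member shatters $\emptyset$. Otherwise, split $\mathcal F$ into two nonempty parts according to membership of some point $x$. A set shattered by either part omits $x$ and is shattered by $\mathcal F$. If both parts shatter $B$, then $\mathcal F$ also shatters $B\cup\{x\}$. The number of sets shattered by $\mathcal F$ is thus at least the sum of the numbers for the two parts, which completes the induction.

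It follows that $\mathcal C$ has at most $\sum_{j\le d}\binom nj$ traces on $\{x_1,\dots,x_n\}$. Finally,
$$(d/n)^d\sum_{j\le d}\binom nj\le(1+d/n)^n\le e^d.\qquad■$$

### A.2. A proof of Theorem 4

For a distribution $p$ on $\mathcal H$, write $r_p(x)=\mathbb E_{H\sim p}R(H,x)$ and $u_p(x)=\max(r_p(x)-\theta,0)$. By compactness, choose $p$ minimizing the differentiable function $\sum_x u_p(x)^2$. If $u_p$ vanishes identically, the second alternative holds.

Otherwise, let $q$ be proportional to $u_p$. For each $H\in\mathcal H$, the derivative at $p$ toward the point mass at $H$ is nonnegative, that is,
$$2\sum_x u_p(x)\big(R(H,x)-r_p(x)\big)\ge0.$$
Since $r_p>\theta$ on the support of $q$, we get $\mathbb E_{x\sim q}R(H,x)\ge\mathbb E_{x\sim q}r_p(x)\ge\theta$. This is the first alternative. ■
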